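\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{amsmath,amssymb}

\title{Deciding Recognizability and Separability by Event-Recording Automata}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}

\newcommand{\ty}[1]{\langle #1\rangle}
\newcommand{\rw}{\mathsf{rw}}
\newcommand{\RW}{\mathsf{RW}}
\newcommand{\far}{\mathsf{far}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\cmd}[1]{\mathsf{#1}}
\nolinenumbers

\begin{document}
\hideLIPIcs
\maketitle

\begin{abstract}
Greybox learning of event-recording automata assumes that the target language has such an automaton, and that its maximal constant and its clocks are known. We show that the first assumption can be decided and that the parameters can be computed. It is \PSPACE-complete to decide whether a deterministic timed automaton is equivalent to some event-recording automaton, with no bound on the states, the constants or the time unit of the latter. It is also \PSPACE-complete to decide whether two arbitrary timed automata are separated by an event-recording automaton with integer constants. Both results follow from an exponential cut-off for the maximal constant, and both extend to event-clock automata. When the separator may use rational constants, separability becomes undecidable, even for deterministic inputs.
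\end{abstract}

\section{Introduction}

A model of a real-time system is most useful when it can be both read by an engineer and checked by a tool. Event-recording automata (ERA)~\cite{AFH99} meet these two needs. Each of their clocks measures the time since the last occurrence of one event, so guards have a meaning that does not depend on the automaton. They can also be determinized and complemented, which general timed automata (TA)~\cite{AD94} cannot. The price is expressiveness: even some deterministic timed automata (DTA) have no equivalent ERA.

Majumdar, Mukherjee and Raskin~\cite{MMR24} recently gave a greybox algorithm, \textsf{tLSep}, that learns a deterministic ERA with the fewest states by solving a separation problem. The algorithm is promised that the target is recognizable by an ERA, and it is told the maximal constant $K$ and the events to track. Its authors suggest inferring these parameters during learning. A learner that tries this faces a basic difficulty. When a value of $K$ fails, either $K$ is too small or no ERA exists, and the failure does not say which. Even when the target is given as a DTA, its constants are no guide: a DTA with constants $0$ and $1$ may require an exponentially large $K$ (Example~\ref{ex:large}).

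In this paper, we determine when an ERA exists. We treat the question in its general form, as a separation problem: given two TA $A$ and $B$, is there an ERA that accepts every word of $A$ and no word of $B$? For a fixed $K$, this holds exactly when
\begin{equation}\label{eq:sep}
\RW_K(A)\cap\RW_K(B)=\emptyset ,
\end{equation}
where $\RW_K(A)$ is the regular language of region words of the timed words accepted by $A$. We show that if Equation~\ref{eq:sep} holds for some $K$, then it holds for an explicit $K_0$ with polynomially many bits. The proof compares two timed words by a finite automaton that does not depend on $K$. This automaton stores only the \emph{difference} between the values of a clock in the two words, so its runs can be pumped to make large values larger.

\subparagraph*{Technical contribution.}
First, we prove this cut-off and deduce that separability by an ERA with integer constants is \PSPACE-complete (Theorem~\ref{th:sep}). The inputs may be nondeterministic and may have silent transitions. Second, we show that rational constants never help to \emph{recognize} the language of a TA with integer constants. Hence it is \PSPACE-complete to decide whether a DTA is equivalent to any ERA at all (Theorem~\ref{th:rec}). For nondeterministic inputs, this question is decidable with one clock and undecidable with two (Corollary~\ref{cor:nta}). Third, rational constants do help to \emph{separate}, and they make separability undecidable (Theorem~\ref{th:undec}). The three theorems also hold for event-clock automata, which have predicting clocks as well. Finally, we describe a learner that finds the least $K$ and a minimal set of clocks (Corollary~\ref{cor:learn}).

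\subparagraph*{Related works.}
The closest result is due to Bouyer, Chevalier and D'Souza~\cite{BCD05}. They synthesize ERA that distinguish faulty from fault-free observations of a TA, and show that this is \PSPACE-complete when the maximal constant and the time unit are given. For recording clocks, our Lemma~\ref{lem:fixed} is essentially their result. We show that the first of these two bounds can be dropped at no cost in complexity, and that the second cannot be dropped.

Clemente, Lasota and Pi\'orkowski~\cite{CLP20} decide separability by a DTA with a given number of clocks and unbounded integer constants, using timed games. Like them, we replace the integer part of a clock by a stream of ticks. Their separator chooses its own resets, which an ERA cannot do, so the problems differ. For instance, all the instances in our undecidability proof are separable by the same one-clock DTA. Whether a TA is equivalent to a DTA is undecidable~\cite{Fin06,Tri06}, but decidable for one-clock inputs when the number of clocks of the DTA is given~\cite{CLP22}. To our knowledge, no procedure was known for deciding whether a DTA is equivalent to an ERA or to an event-clock automaton.

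Several of our tools have precedents. The pumping step resembles the one of Bozzelli and La Torre for parameters used as lower bounds~\cite{BLT09}. Invariance under timed automorphisms is used in~\cite{BL12,CLP22}. Encoding a counter $c$ by $2^{-c}$ is standard for hybrid automata~\cite{HKPV98}, and Asarin and Bouajjani~\cite{AB01} relate non-termination to acceptance under arbitrarily small perturbations. On the learning side, a known $K$ is also assumed in~\cite{GJL10,Waga23}, and separators of untimed languages are learned in~\cite{CFCTW09}.

\section{Preliminaries and notations}

\subparagraph*{Timed words and timed automata.}
A \emph{timed word} over a finite alphabet $\Sigma$ is a finite sequence $w=(\sigma_1,t_1)\dots(\sigma_n,t_n)$ of events $\sigma_i\in\Sigma$ and real times, with $0=t_0\le t_1\le\dots\le t_n$. We use TA in the sense of~\cite{AD94}, over finite words and with silent transitions allowed. Guards are Boolean combinations of comparisons of a clock with a natural number written in binary. The language of $A$ is $L(A)$. A DTA has one initial state, no silent transitions, and disjoint guards on transitions with the same source and event. It can be complemented in polynomial time, by adding a sink and swapping accepting and rejecting states.

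\subparagraph*{Event clocks.}
Each $a\in\Sigma$ has a \emph{recording clock} $x_a$ and a \emph{predicting clock} $y_a$. At a position $i\in\{1,\dots,n\}$ of $w$, the value of $x_a$ is $t_i-t_j$, where $j<i$ is the last position carrying $a$. As in~\cite{MMR24}, we take $j=0$ if there is none. The value of $y_a$ is $t_j-t_i$, where $j>i$ is the first position carrying $a$, and it is undefined if there is none.

Let $X$ be a set of event clocks. An \emph{$X$-automaton} is a finite automaton whose transitions carry an event and a guard, evaluated at the position being read. A guard is a Boolean combination of comparisons of clocks of $X$ with non-negative rationals; a comparison is false if its clock is undefined. These are the \emph{event-clock automata}. They are ERA when $X$ contains only recording clocks. They can be determinized without changing clocks or constants~\cite{AFH99}. An \emph{$(X,K)$-automaton}, for a positive integer $K$, uses only constants in $\{0,\dots,K\}$. An $X$-automaton is \emph{integral} if it is an $(X,K)$-automaton for some $K$.

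\subparagraph*{Region words.}
For a real $d$, put $\ty d=\lfloor d\rfloor+\lceil d\rceil$. Thus $\ty c=2c$ for an integer $c$, and $\ty d=2c+1$ for $d\in(c,c+1)$. This function is non-decreasing and satisfies
\[
\ty{-d}=-\ty d,\qquad \ty{d+1}=\ty d+2,\qquad |\ty d-2d|<1 .
\]
Also, $\ty d=\ty{d'}$ implies $|d-d'|<1$. For $d\ge0$, the number $\ty d_K=\min(\ty d,2K+1)$ records exactly how $d$ compares with $0,\dots,K$.

The \emph{region word} $\rw_K(w)$ lists, for each position, the event and the number $\ty\cdot_K$ of the value of each clock in $X$ (or the fact that it is undefined). The set $X$ will be clear from the context. We write $u\approx_K v$ if $\rw_K(u)=\rw_K(v)$, and we put $\RW_K(A)=\{\rw_K(w)\mid w\in L(A)\}$. An $(X,K)$-automaton can be read as a finite automaton on region words, and conversely. In particular, its language is a union of $\approx_K$-classes.

\begin{definition}
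An automaton $S$ \emph{separates} $A$ from $B$ if $L(A)\subseteq L(S)$ and $L(S)\cap L(B)=\emptyset$. A timed language is \emph{$X$-recognizable} if it is the language of some $X$-automaton.
\end{definition}

\begin{example}\label{ex:large}
Let $\Sigma=\{a,b\}$ and $n\ge1$. The words of $L_n$ have exactly $n$ events $b$ at each time $i\in\{1,\dots,2^n\}$, exactly one $b$ in each interval $(i-1,i)$, and no other event.

A DTA with $O(n)$ states, $n+1$ clocks and constants $0,1$ accepts $L_n$. One clock marks the integer times. The others hold an $n$-bit counter: at an integer time, bit $j$ is $1$ if clock $j$ equals $1$, and $0$ if it exceeds $1$. The $j$-th event at that time reads bit $j$, and rewrites it by resetting clock $j$ or not. The counter starts at $2^n-1$ and is decremented until it underflows.

Since $x_a$ measures global time, an ERA with $K=2^n$ also accepts $L_n$. No $(X,K)$-automaton with $K<2^n$ does. Indeed, take the word of $L_n$ whose times are multiples of $1/2$, and postpone its last $n$ events by $1/4$. The result is $\approx_K$-equivalent to it and is not in $L_n$.
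\end{example}

\section{Separation with known parameters}

We first encode timed words by words over a finite alphabet that does not depend on $K$.

\subsection{Traces}

For $0\le i<n$, \emph{gap} $i$ of a timed word is the interval $[t_i,t_{i+1}]$. In gap $i$, the \emph{anchor} of $x_a$ is the last position $j\le i$ carrying $a$, or $0$ if there is none. The anchor of $y_a$ is the first position $j\ge i+1$ carrying $a$, provided that it exists and that $i\ge1$. A clock is \emph{active} in a gap if it has an anchor $j$ there. Its \emph{value} at a time $t$ of the gap is then $|t-t_j|$.

\begin{lemma}\label{lem:ends}
Let $u$ and $v$ have the same sequence of events. Then $u\approx_K v$ iff, at both ends of every gap, the values in $u$ and $v$ of every active clock of $X$ have the same $\ty\cdot_K$.
\end{lemma}
\begin{proof}
At the right end of gap $i$, the clock $x_a$ has its value at position $i+1$. At the left end, it is $0$ if the anchor is $i$, and otherwise it has its value at position $i$. At the left end, an active $y_a$ has its value at position $i$. At the right end, it is $0$ if the anchor is $i+1$, and otherwise it has its value at position $i+1$. Every defined value at a position occurs in this list.
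\end{proof}

Divide each gap into one or more consecutive \emph{steps}, each of duration in $[0,1]$. Label a step $[s,s']$ with the vector $\delta\in\{0,1,2\}^X$ given by
\[
\delta(x)=\ty{s'-t_j}-\ty{s-t_j}
\]
if $x$ has anchor $j$ in this gap, and by $\delta(x)=0$ if $x$ is inactive. Let $D_i$ be the sequence of labels in gap $i$. We call $D_0\sigma_1D_1\dots D_{n-1}\sigma_n$ a \emph{trace} of $w$.

A \emph{cut} of a trace is a place between two letters, or one of its two extremities. Every cut except the last lies in one gap and corresponds to a time in it. At the last cut, all clocks are considered inactive. We identify the anchor $j$ with the letter $\sigma_j$, or with the beginning of the trace if $j=0$. If $x$ is active at a cut $p$, let $c_x(p)$ be the sum of $\delta(x)$ over the steps between $p$ and the anchor. This sum telescopes:
\begin{equation}\label{eq:count}
c_x(p)=\ty{\text{the value of $x$ at $p$}} .
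\end{equation}

Call a nondeterministic finite automaton (NFA) \emph{succinct} if its states and letters are strings of length polynomial in the input, and its initial states, accepting states and transitions can be recognized in polynomial space. Reachability in such an automaton is in \PSPACE. Products and the removal of silent moves therefore preserve succinctness.

\begin{lemma}\label{lem:traces}
Given a TA $A$ and a set $X$, the set of all traces of words of $L(A)$ is accepted by a succinct NFA $T_A$.
\end{lemma}
\begin{proof}
Extend $A$ with a clock $h$, which measures the current step, and with a clock $z_x$ for each $x\in X$. The clock $z_x$ lies in $[0,1)$ at the start of each step, and is meant to equal $t-t_j$ modulo $1$ when $x$ has anchor $j$. The finite control stores the set of active clocks and the numbers $\ty{z_x}\in\{0,1\}$ at the start of the current step. It also stores whether an event has been read, and whether a step has been completed in the current gap. Initially only the recording clocks are active. Besides delays and silent transitions of $A$, there are two kinds of moves.
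\begin{itemize}
\item \emph{Completing a step} requires $h\le1$, so that every $z_x$ is less than $2$. The move outputs $\delta$, where $\delta(x)$ is the increase of $\ty{z_x}$ during the step if $x$ is active, and $0$ otherwise. It resets $h$ and subtracts $1$ from each $z_x\in[1,2)$.
\item \emph{Reading $a$} requires $h=0$ and a completed step in the current gap. The move outputs $a$, takes an $a$-transition of $A$, and resets $z_{x_a}$. If this is not the first event, it also requires that $y_a$ is active and $z_{y_a}=0$. It then guesses whether $y_a$ is active in the next gap, and gives $z_{y_a}$ an arbitrary value in $[0,1)$. At the first event, these guesses are made for all predicting clocks. Instructions about clocks outside $X$ are omitted.
\end{itemize}
The system accepts when $A$ is in an accepting state, no predicting clock is active, and no step has been completed since the last event (or since the start, if there is no event). The guesses that survive are exactly the correct ones. So the outputs of accepting runs are the traces of words of $L(A)$.

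Let $M$ be the largest constant of $A$, and consider region equivalence~\cite{AD94} with maximal constant $\max(M,2)$. It is a time-abstract bisimulation for this system (see also~\cite{BDFP04}). Only the two new updates need checking. Subtracting $1$ from a clock in $[1,2)$ changes no fractional part. A value chosen in $[0,1)$ in one valuation is matched, in an equivalent valuation, by a value placed in the same way relative to $0$ and to the fractional parts of the clocks not exceeding the maximal constant. The quotient is a succinct NFA, from which we remove the silent moves.
\end{proof}

\subsection{The region language of a timed automaton}

\begin{lemma}\label{lem:fixed}
Let $A,B$ be TA, let $X$ be a set of event clocks, and let $K$ be given in binary.
\begin{enumerate}
\item $\RW_K(A)$ is accepted by a succinct NFA. Read as an $(X,K)$-automaton, this NFA accepts the union of the $\approx_K$-classes that meet $L(A)$.
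\item Some $(X,K)$-automaton separates $A$ from $B$ iff Equation~\ref{eq:sep} holds. This can be decided in polynomial space.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The NFA guesses a trace, runs $T_A$ on it, and stores $\min(c_x(p),2K+1)$ for each active clock $x$ at the current cut $p$. For a recording clock, this number is computed from left to right. For a predicting clock, the NFA guesses whether the clock is active, guesses the number, and checks the guesses. The number must be $0$ just before the anchor and unchanged across other events. If it is $k$ after a step $\delta$, it must be $\min(k+\delta(x),2K+1)$ before that step. By backward induction from the anchor, only correct guesses pass. By Equation~\ref{eq:count}, the $i$-th letter of the region word can be read from the numbers stored just before and just after $\sigma_i$.

2. If $u\in L(A)$, $v\in L(B)$ and $u\approx_Kv$, then every $(X,K)$-automaton that accepts $u$ accepts $v$. If there is no such pair, the automaton of item~1 is a separator. The condition is the emptiness of a product of two succinct NFA.
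\end{proof}

\section{A cut-off for the maximal constant}

Fix $A$, $B$ and $X$. We will turn one pair of words that violates Equation~\ref{eq:sep} for a large constant into such a pair for every constant.

\subsection{Comparing two traces}

Two traces are \emph{aligned} if they have the same length and carry the same events at the same places. They then have the same cuts, active clocks and anchors. We write $\delta,c_x$ for the first trace and $\delta',c'_x$ for the second. The \emph{scope} of an anchor of $x$ is the interval of cuts at which $x$ has this anchor. We traverse a scope starting from its anchor: rightwards for a recording clock, and leftwards for a predicting clock.

\begin{definition}[Tagging]
A \emph{tagging} of two aligned traces gives each active clock $x$, at each cut, a tag in $\{-7,\dots,7\}\cup\{\far\}$, subject to the following rules.
\begin{description}
\item[(T1)] In each scope, the tag next to the anchor is $0$.
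\item[(T2)] While a scope is traversed, the tag does not change across an event. Across a step, $\far$ stays $\far$, and a number $k$ becomes either $k+\delta(x)-\delta'(x)$ or $\far$.
\item[(T3)] At the first and the last cut of each gap, every tag is $0$ or $\far$.
\end{description}
\end{definition}

By (T1) and (T2), a numeric tag at $p$ equals $c_x(p)-c'_x(p)$. A step across which the tag of $x$ changes between a number and $\far$ is a \emph{switch} of $x$. Each scope contains at most one. The \emph{window} of a switch is the factor strictly between the switch and the anchor of its scope. Its \emph{weight} is the sum of $\delta(x)$ over this window. Note that the window contains no occurrence of the event of $x$.

Let $G$ be the NFA that reads two non-empty aligned traces letter by letter, runs $T_A$ on the first and $T_B$ on the second, and guesses a tagging. Its state stores a tag, or the mark ``inactive'', for each clock. It also stores whether the current cut is before the first event, after the last event, or in between.

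This information suffices, because the rules relate only consecutive cuts. Activity is checked locally too. A predicting clock $y_a$ must be inactive before the first event and at the last cut. It changes status only across the first event or an $a$, and it must be active before every $a$ that is not the first event. Thus the accepting runs of $G$ consist exactly of accepting runs of $T_A$ and $T_B$ on aligned traces, together with a tagging. If $T_A$ and $T_B$ have at most $N_A$ and $N_B$ states, then $G$ has at most
\[
N=3\cdot17^{|X|}N_AN_B
\]
states. Whether a step is a switch depends only on the transition of $G$ that reads it.

\begin{lemma}\label{lem:sound}
If $G$ has an accepting run in which all switches have weight at least $2K+8$, then $u\approx_Kv$ for some $u\in L(A)$ and $v\in L(B)$.
\end{lemma}
\begin{proof}
Take $u\in L(A)$ and $v\in L(B)$ having the two traces of the run. Let $p$ be an end of a gap and let $x$ be active at $p$. If the tag is $0$, then $c_x(p)=c'_x(p)$. Otherwise the tag is $\far$, so a switch of $x$ lies between $p$ and the anchor. On the numeric side of this switch, $c_x\ge2K+8$ and hence $c'_x\ge2K+1$. Neither count decreases away from the anchor, so both are at least $2K+1$ at $p$. Equation~\ref{eq:count} and Lemma~\ref{lem:ends} give $u\approx_Kv$.
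\end{proof}

\subsection{Aligning two equivalent words}

In two equivalent words, corresponding gaps may have very different durations. Recording clocks then need the two gaps to be synchronized from the left, and predicting clocks need them to be synchronized from the right. Giving up a factor $3$ in the constant makes room for both.

\begin{lemma}\label{lem:align}
Let $H$ be a positive integer and let $u\approx_{3H}v$. Then $u$ and $v$ have aligned traces with a tagging in which a tag is numeric exactly when the value of the clock in $u$ is at most $H$.
\end{lemma}
\begin{proof}
Consider a gap of duration $d$ in $u$ and $d'$ in $v$. Join $(0,0)$ to $(d,d')$ by a straight line if $\min(d,d')\le2H$. Otherwise use the broken line through $(H,H)$ and $(d-H,d'-H)$. Divide the line into pieces along which each coordinate grows by at most $1$. The two projections divide the gap of $u$ and the gap of $v$ into the same number of steps. Doing this for all gaps gives aligned traces.

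Tag an active clock $x$ at a cut $p$ with $c_x(p)-c'_x(p)$ if its value in $u$ is at most $H$, and with $\far$ otherwise. Values are $0$ at the anchor, do not decrease away from it, and do not change across events within the scope. This gives (T1) and (T2), and Lemma~\ref{lem:ends} gives (T3).

It remains to bound the numeric tags. Let $p$ correspond to the point $(s,s')$ of the line. Let $x$ be a recording clock with values $\alpha$ and $\alpha'$ at the left end of the gap, and suppose that $\alpha+s\le H$. Since $\alpha\le H$, Lemma~\ref{lem:ends} gives $\alpha'\le H$ and $|\alpha-\alpha'|<1$.
\begin{itemize}
\item If the line is broken, then $s\le H<d-H$. So the point is on the first part of the line, and $s=s'$.
\item If the line is straight, then one of $\alpha+d$ and $\alpha'+d'$ is at most $3H$. By Lemma~\ref{lem:ends}, these two numbers differ by less than $1$. Hence $|d-d'|<2$, and so $|s-s'|<2$.
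\end{itemize}
In both cases $\alpha+s$ and $\alpha'+s'$ differ by less than $3$. Therefore $|c_x(p)-c'_x(p)|<2\cdot3+2=8$. For a predicting clock, the same argument applies to the values at the right end of the gap and to the offsets $(d-s,d'-s')$, because the line is symmetric.
\end{proof}

\subsection{Pumping the windows}

Windows of different clocks may overlap, and repeating a factor of one window could move the anchor of another. We avoid this by choosing the factors away from the ends of all windows.

\begin{lemma}\label{lem:pump}
Let $H=(2|X|+1)N$. If $u\approx_{3H}v$ for some $u\in L(A)$ and $v\in L(B)$, then Equation~\ref{eq:sep} fails for every $K$.
\end{lemma}
\begin{proof}
This is clear if the words are empty. Otherwise, take an accepting run of $G$ with the traces and the tagging of Lemma~\ref{lem:align}. All durations below are measured in $u$. Call a letter \emph{special} if it is a switch, or the anchor of a scope that contains a switch.

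Let $W$ be the window of a switch of $x$. It lasts at most $H$, and together with its switch it lasts more than $H$. So it lasts more than $H-1$, and its weight is at least $2H-1$.

\medskip\noindent\textbf{$W$ has few special letters.}
For each clock $x'$, the window $W$ contains at most one switch of $x'$ and at most one anchor of a switch of $x'$. Indeed, the scopes of $x'$ are disjoint, so these switches and anchors alternate along the trace. If $W$ contained two of either kind, it would contain a whole window of $x'$ together with its switch. It would then last more than $H$.

\medskip\noindent\textbf{$W$ contains a loop.}
Removing the special letters splits $W$ into at most $2|X|+1$ factors. At most $|X|$ of the removed letters are steps, and each contributes at most $2$ to the weight. So the sum of $\delta(x)$ over the factors is at least
\[
2H-1-2|X|=(2|X|+1)(2N-1).
\]
In one factor the sum is at least $2N-1$, and this factor has at least $N$ steps with $\delta(x)>0$. Consider its first cut and the cuts following $N$ such steps. Two of these $N+1$ cuts carry the same state of $G$. Between them lies a loop $\ell_W$ of $G$. It is contained in $W$, has no special letter, and has a positive sum of $\delta(x)$.

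\medskip\noindent\textbf{All loops can be repeated at once.}
Given $K$, insert $2K+8$ copies of $\ell_W$ at the cut where $\ell_W$ ends, for every window $W$. All copies are taken from the original run. If several loops end at the same cut, insert their copies in any order. The result is an accepting run of $G$. The loops contain no switch, so the new run has exactly the old switches.

Consider one of them, with clock $x$ and old window $W$. Suppose that copies of a loop $\ell$ were inserted between this switch and its old anchor. Then $\ell$ ends between the two and contains neither, so $\ell$ lies within $W$. In particular, it does not contain the event of $x$. The switch therefore keeps its anchor, and its new window is $W$ with some loops inserted. These include $2K+8$ copies of $\ell_W$, so the new weight is at least $2K+8$. Lemma~\ref{lem:sound} concludes the proof.
\end{proof}

\subsection{Deciding separability}

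\begin{theorem}\label{th:sep}
Let $A,B$ be TA and let $X$ be a set of event clocks.
\begin{enumerate}
\item If an integral $X$-automaton separates $A$ from $B$, then an $(X,K_0)$-automaton does, where
\[
K_0=9\,(2|X|+1)\,17^{|X|}N_AN_B=2^{\mathrm{poly}(|A|+|B|+|X|)} .
\]
\item Deciding whether such a separator exists is \PSPACE-complete.
\item If one exists, then the least sufficient $K$, and a smallest subset of $X$ that suffices for this $K$, can be computed in polynomial space.
\end{enumerate}
\end{theorem}
\begin{proof}
Item~1 follows from Lemmas~\ref{lem:fixed} and~\ref{lem:pump}, since $K_0=3H$. We take for $N_A$ and $N_B$ the explicit exponential bounds given by succinctness. Then $K_0$ has polynomially many bits, and Lemma~\ref{lem:fixed} gives membership in \PSPACE. For hardness, $A$ can be separated from an automaton accepting all timed words iff $L(A)=\emptyset$, which is \PSPACE-hard to decide~\cite{AD94}. For item~3, apply Lemma~\ref{lem:fixed} to each $K\le K_0$ in turn, and then to each subset of $X$.
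\end{proof}

Lemma~\ref{lem:fixed} also constructs the separator. By Example~\ref{ex:large}, applied to $L_n$ and its complement, an exponential cut-off is necessary even for DTA with constants $0$ and $1$.

\section{Refining the time unit}

We now allow the $X$-automaton to use rational constants. This can help. Consider the words with four events $a$, and let $A$ require $t_4-t_1\le1$ and $B$ require $t_4-t_1\ge2$. No integral automaton distinguishes three delays of $1/4$ from three delays of $3/4$. Comparing each delay with the multiples of $1/3$, however, separates $A$ from $B$.

\subsection{Recognizability does not depend on the time unit}

\begin{lemma}\label{lem:unit}
Let $A$ be a TA and $K$ a positive integer. If $L(A)$ is accepted by an $X$-automaton $S$ with rational constants in $[0,K]$, then it is accepted by an $(X,K)$-automaton.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fixed}, it suffices to show that membership in $L(A)$ is constant on each $\approx_K$-class $Z$. View $Z$ as a set of vectors $(t_1,\dots,t_n)$. It is defined by interval constraints on differences $t_i-t_j$, so it is convex and hence connected. It is therefore enough to show that membership is locally constant on $Z$.

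Let $w\in Z$, and let all constants of $S$ be multiples of $1/m$. Choose an increasing bijection $f$ of $\mathbb R$, with $f(0)=0$ and $f(t+1)=f(t)+1$, that maps the fractional parts of the times of $w$ into $[0,1/m)$. Such a map is continuous and satisfies $\ty{f(t)-f(t')}=\ty{t-t'}$. Applied to all times, it maps runs of $A$ to runs of $A$, and so does its inverse. Hence it preserves $L(A)$, the complement of $L(A)$, and $Z$.

Consider the value of a clock of $X$ at a position of $f(w)$. If it exceeds $K$, it does so throughout $Z$. If it is an integer at most $K$, it is constant on $Z$. Otherwise it is at distance in $(0,1/m)$ from an integer, so it is not a multiple of $1/m$. Consequently, all words of $Z$ close enough to $f(w)$ satisfy the same guards of $S$ at each position. Membership is thus constant on a neighbourhood of $f(w)$ in $Z$. It is then constant on the preimage under $f$, which is a neighbourhood of $w$ in $Z$.
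\end{proof}

\begin{theorem}\label{th:rec}
Given a DTA $A$ and a set $X$, deciding whether $L(A)$ is $X$-recognizable is \PSPACE-complete. Deciding whether a DTA is equivalent to some ERA, or to some event-clock automaton, is \PSPACE-complete as well. The answers are the same for integer and for rational constants.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:unit}, integral automata suffice. Recognizing $L(A)$ means separating $A$ from its complement, so Theorem~\ref{th:sep} gives the upper bounds.

For hardness, let $L$ be a timed language over $\Sigma$ and let $c\notin\Sigma$. Let $L^{\circ}$ consist of the words of $L$ followed by three events $c$. Let $L^{\bullet}\subseteq L^{\circ}$ consist of those in which the third $c$ comes exactly one time unit after the first. Take any $w$ over $\Sigma$ and any $K$. Append a $c$ after a delay of $K+1$, and then two more after delays $(1/2,1/2)$ or $(1/2,1/3)$. The two resulting words are $\approx_K$-equivalent for every $X$, and only the first is in $\{w\}^{\bullet}$.

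Now let $L$ be given by a DTA. Then $L^\bullet$ has a DTA of polynomial size, and it is $X$-recognizable iff $L=\emptyset$. Emptiness of DTA is \PSPACE-hard~\cite{AD94}.
\end{proof}

\begin{corollary}\label{cor:nta}
For nondeterministic TA without silent transitions, equivalence to some ERA is decidable if the input has one clock, and undecidable if it has two.
\end{corollary}
\begin{proof}
Let $A$ have one clock. If $A$ is equivalent to an ERA, then by Lemma~\ref{lem:unit} and determinization it is equivalent to a DTA with $|\Sigma|$ clocks. For one-clock TA without silent transitions, equivalence to some DTA with a given number of clocks is decidable~\cite[Theorem~1.1]{CLP22}. If this test fails, we answer no. Otherwise we enumerate DTA until one is equivalent to $A$, and apply Theorem~\ref{th:rec} to it. The equivalence tests are effective, because inclusion in a DTA and inclusion in a one-clock TA are both decidable~\cite{AD94,OW04}.

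For two clocks, we follow the method of~\cite{Fin06}. Let $U$ be the set of all timed words over $\Sigma$. If $L$ has a two-clock TA, then so does $L^{\circ}\cup U^{\bullet}$. If $L=U$, this language is $U^\circ$, which needs no clocks. If some $w$ is not in $L$, the two extensions of $w$ from the previous proof show that no ERA accepts it. Finally, universality of two-clock TA is undecidable~\cite{AD94,OW04}.
\end{proof}

\subsection{Separability with an unknown time unit}

We reduce from the halting problem for deterministic two-counter machines started with zero counters~\cite{Min67}. Add a third counter, incremented after each instruction. The resulting machine $\mathcal M$, with counters $c_1,c_2,c_3$, either halts or makes $c_3$ unbounded. Each edge of its control graph is an increment, or the zero branch of a test, or the decrementing branch of a test.

In the reduction, $A$ stores real numbers and displays them as delays, while $B$ adds up delays. Between two displays, $A$ needs time to pass. It fills this time with many short delays, which a separator cannot distinguish from almost no time at all. So two words that the separator confuses perform approximate arithmetic on the stored numbers.

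\subparagraph*{Moves.}
Let $r_1,\dots,r_4$ be registers with values in $[0,1]$. A \emph{term} is $r_i$ or $1-r_i$. The \emph{commands} are $\cmd{guess}_i$ for $1\le i\le4$, $\cmd{show}_\tau$ for each term $\tau$, and $\cmd{close}_k$ for $1\le k\le 3$. We also use two symbols $\cmd{wait}$ and $\cmd{end}$. Encode these $17$ symbols by the codewords $a^jb$, $1\le j\le17$. In a timed word over $\{a,b\}$ made of codewords, each codeword is a \emph{move}. It takes place at the time of its $b$, and its \emph{duration} is the value of $x_b$ there. Both automata will decode the codewords in their finite control, and use their clocks only on $b$.

\subparagraph*{The automaton $B$.}
It accepts the sequences of moves in which every $\cmd{close}_k$ comes at most $k$ time units after the previous $\cmd{close}$ move (or after time $0$, if there is none). This is a one-clock DTA that does not depend on $\mathcal M$.

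\subparagraph*{The automaton $A$.}
Its words are sequences of \emph{rounds}. A round has five consecutive \emph{slots}, each of duration exactly $1$. Slot $0$ consists of $\cmd{wait}^*$ followed by a command. For $1\le i\le4$, slot $i$ consists of two \emph{segments}, each of the form $\cmd{wait}^*\cmd{end}$. The duration of the first segment is the value of $r_i$ in this round, so the second lasts $1-r_i$. The automaton checks three conditions.
\begin{enumerate}
\item In each round after the first, $r_i$ keeps its previous value unless the command is $\cmd{guess}_i$.
\item If the command is $\cmd{show}_\tau$, the segment for $\tau$ in this round is a single move. We call this move \emph{shown}.
\item The sequence of commands belongs to the regular language $R$ defined below.
\end{enumerate}
A DTA with five clocks does this. One clock measures the slots. For each $i$, another is reset at the first $\cmd{end}$ of slot $i$, and condition~1 requires it to equal $5$ at that move of the next round.

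\subparagraph*{The language $R$.}
The \emph{test} $[\tau_1+\dots+\tau_p\le k]$ is the sequence $\cmd{show}_{\tau_1}\dots\cmd{show}_{\tau_p}\cmd{close}_k$. We write assertions as tests in the following way, where a coefficient stands for a repeated term. Each test has at most four terms.
\[
\begin{array}{l|l}
\text{assertion}&\text{tests}\\\hline
2/3\le r_i\le 3/4 & [3(1-r_i)\le1]\ \ [4r_i\le3]\\
r_i\ge1/2 & [2(1-r_i)\le1]\\
r_i\le1/2 & [2r_i\le1]\\
r_i=r_j & [r_i+(1-r_j)\le1]\ \ [r_j+(1-r_i)\le1]\\
2r_i=r_j & [2r_i+(1-r_j)\le1]\ \ [r_j+2(1-r_i)\le2]\\
r_3\le0 & [2r_3+(1-r_3)\le1]
\end{array}
\]
A word of $R$ first asserts $2/3\le r_i\le3/4$ for $i=1,2,3$. It then follows any finite path of the control graph of $\mathcal M$ from the initial instruction, and finally asserts $r_3\le0$. An edge acting on $c_i$ is translated as follows:
\[
\begin{array}{ll}
\text{increment:}& \cmd{guess}_4;\ \ 2r_4=r_i;\ \ \cmd{guess}_i;\ \ r_i=r_4,\\
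\text{zero branch:}& r_i\ge1/2,\\
\text{decrementing branch:}& r_i\le1/2;\ \ \cmd{guess}_4;\ \ 2r_i=r_4;\ \ \cmd{guess}_i;\ \ r_i=r_4 .
\end{array}
\]
In a word of $A$, the first $\cmd{close}$ comes after time $3$. Hence $L(A)\cap L(B)=\emptyset$.

\begin{lemma}\label{lem:nohalt}
If $\mathcal M$ does not halt, then no event-clock automaton separates $A$ from $B$.
\end{lemma}
\begin{proof}
Let $S$ be an event-clock automaton whose constants are multiples of $1/m$. Start all registers at an irrational $\theta\in(2/3,3/4)$. Follow the computation of $\mathcal M$, choosing the guesses so that $r_i=\theta2^{-c_i}$ for $i\le3$ after each edge, until $r_3<1/m$. Then append the final test. All terms have irrational values, and every test except the last is a true inequality.

Build $u\in L(A)$ with these commands and values. Divide slot $0$, and each segment that is not shown, into moves with durations in $(0,1/m)$. Let $0<\varepsilon<1/m$. Build $v$ with the same sequence of moves: a shown move of duration $\tau$ in $u$ gets duration $\lfloor m\tau\rfloor/m+\varepsilon$, and every other move gets duration $\varepsilon$. In both words, the letters of each codeword are simultaneous.

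At every position, each event clock is undefined in both words, or is $0$ in both, or equals the duration of the same move in both. Corresponding durations lie in the same open interval between consecutive multiples of $1/m$. So $S$ accepts $u$ iff it accepts $v$.

Consider a test $[\tau_1+\dots+\tau_p\le k]$. As $\varepsilon\to0$, the time that $B$ measures at its $\cmd{close}_k$ in $v$ tends to $\sum_j\lfloor m\tau_j\rfloor/m$. For a test other than the last, this limit is less than $\sum_j\tau_j\le k$, by irrationality. For the last test, it is $0+0+(1-1/m)<1$. Hence $v\in L(B)$ for small $\varepsilon$, and $S$ is not a separator.
\end{proof}

\begin{lemma}\label{lem:halt}
If $\mathcal M$ halts, then an ERA with the single clock $x_b$ and rational constants in $[0,1]$ separates $A$ from $B$.
\end{lemma}
\begin{proof}
Let $\mathcal M$ halt after $T$ edges. Put $m=256\cdot4^T$ and $\eta=4/m$. Suppose that there is no such ERA. Apply Lemma~\ref{lem:fixed} with $X=\{x_b\}$ and $K=m$, after multiplying all times and constants by $m$. Scaling back, we get $u\in L(A)$ and $v\in L(B)$ with the same moves, whose durations compare in the same way with $0,1/m,\dots,1$. Moves of $u$ last at most $1$, so corresponding durations differ by less than $1/m$.

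In $v$, the shown moves of a test $[\tau_1+\dots+\tau_p\le k]$ last at most $k$ in total. Therefore the register values of $u$ satisfy
\begin{equation}\label{eq:approx}
\tau_1+\dots+\tau_p\le k+\eta
\end{equation}
at every test. In particular, the initial values $\theta_1,\theta_2,\theta_3$ of $r_1,r_2,r_3$ lie in $[2/3-\eta,3/4+\eta]$.

Put $e_j=(2^{j+1}-2)\eta$. Then $e_{j+1}=2e_j+2\eta$, and $e_j+2\eta\le2^{-T}/32$ for $j\le T$. We show by induction that the first $j$ edges of the path followed by $u$ are those of the computation, so that $j\le T$, and that after them
\[
|r_i-\theta_i2^{-c_i}|\le e_j\qquad(i=1,2,3).
\]
This holds for $j=0$. Assume it for $j$, and let the next edge act on $c_i$. If $c_i=0$, then $r_i\ge2/3-\eta-e_j>1/2+\eta$, and Equation~\ref{eq:approx} excludes the decrementing branch. If $c_i>0$, then $r_i\le3/8+\eta+e_j<1/2-\eta$, and it excludes the zero branch. So the edge is the correct one. By Equation~\ref{eq:approx} again, the new value of $r_i$ is within $2\eta$ of $r_i/2$ after an increment, and within $2\eta$ of $2r_i$ after a decrement. The new error is thus at most $2e_j+2\eta=e_{j+1}$.

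At the end of the path, $j\le T$ and $c_3\le T$. Hence $r_3\ge\frac23 2^{-T}-\eta-e_j>\eta$. But Equation~\ref{eq:approx} for the final test says that $r_3\le\eta$, a contradiction.
\end{proof}

The two lemmas together give the following theorem.

\begin{theorem}\label{th:undec}
There is a one-clock DTA $B$ over two events for which the following problem is undecidable: given a five-clock DTA $A$ with $L(A)\cap L(B)=\emptyset$, does some ERA with rational constants separate $A$ from $B$? The same holds for event-clock automata.
\end{theorem}

\section{Learning without the parameters}

We return to the setting of~\cite{MMR24}, with recording clocks and integer constants. The {\tt Teacher} knows the languages of two TA $A$ and $B$. Given a deterministic ERA $C$, it says whether $L(A)\subseteq L(C)$ and whether $L(C)\cap L(B)=\emptyset$. With each negative answer it supplies a timed word as a counterexample. When $L(B)$ is the complement of $L(A)$, these are the two inclusion queries of~\cite{MMR24}.

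\begin{corollary}\label{cor:learn}
There is a {\tt Student}, knowing only $\Sigma$, that terminates iff an integral ERA separates $A$ from $B$. It then returns a deterministic separator with the least $K$ and, for this $K$, an inclusion-minimal set of clocks, after trying $O(|\Sigma|+\log K)$ pairs $(X,K)$. If it is also given a bound on the sizes of $A$ and $B$, it always terminates, and it reports correctly when no integral separator exists.
\end{corollary}
\begin{proof}
To try a pair $(X,K)$, run $L^*$~\cite{Angluin87} with target $\RW_K(A)$, which is regular by Lemma~\ref{lem:fixed}. To test whether a word $r$ is in the target, ask whether $L(A)$ is included in $\{w\mid\rw_K(w)\ne r\}$. This set is accepted by a deterministic ERA.

Read each hypothesis $C$ of $L^*$ as an ERA and ask the two queries. If both succeed, $C$ is a separator. If the first fails, the region word of the counterexample is a counterexample for $L^*$. If the second fails with a word $v$, test whether $\rw_K(v)\in\RW_K(A)$. If not, this region word is a counterexample for $L^*$. If so, Equation~\ref{eq:sep} fails and the pair $(X,K)$ is refuted. Since $L^*$ receives only genuine counterexamples, every trial ends, with a separator or with a refutation.

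With all recording clocks, try $K=1,2,4,\dots$ until a trial succeeds. Find the least $K$ by binary search. Then try to remove each clock in turn. A bound on the sizes of $A$ and $B$ gives a bound on $K_0$, and by Theorem~\ref{th:sep} a refutation at any $K\ge K_0$ is final.
\end{proof}

When the two languages are complementary, the constant found in this way can be passed to \textsf{tLSep}, which then minimizes the number of states for that constant.

\section{Discussions}

The parameters of an ERA behave in two different ways. The maximal constant and the set of clocks can always be computed from the input automata, within the complexity of reachability. The time unit is irrelevant when a language must be recognized exactly. For separation it has no computable bound, since such a bound together with Theorem~\ref{th:sep} would contradict Theorem~\ref{th:undec}.

We have not tried to optimize $K_0$, and we have no implementation. A tool could search for the loops of Lemma~\ref{lem:pump} directly, as they may appear long before the constant reaches $K_0$.

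Two questions remain. We treat only finite words, and the proof of Lemma~\ref{lem:unit} uses this in an essential way. Also, we do not know whether separability with rational constants is decidable when both inputs have one clock.

\end{document}
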